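\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib,amssymb,amsmath,amsthm,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{Posterior consistency in misspecified models with Gaussian priors:\\ an all-or-nothing law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which Gaussian process priors give sup-norm posterior consistency in regression with a misspecified log-concave likelihood. If the interpolation operators of the prior at fine nets are uniformly bounded, the posterior is almost surely consistent at every continuous function, for every design that visits each open set with positive frequency. If they are not, there are one such design and one law of i.i.d.\ errors under which Bayesian quantile regression is consistent at no function at all, not even at zero. For a correctly specified model, Doob's theorem forbids this. Every prior smoother than Brownian motion is of the second kind. We then show that a doubling condition on the design restores consistency at every continuous function, for Mat\'ern priors of any smoothness and dimension.
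\end{abstract}

\section{Introduction}
Regression is often carried out with a working density $f_{\theta(x)}$ that is chosen for the feature $\theta(x)$ it identifies and is not believed to describe the data. The standard example is the asymmetric Laplace density of \citet{YM}, for which $\theta(x)$ is a conditional quantile. \citet{SR14} proved that such a posterior is consistent in the sup-norm. They ask very little of the design, namely that each ball receive a positive fraction of the covariates, and they need no curvature of the Kullback--Leibler (KL) divergence at its minimum. However, their prior must live on a compact set of continuous functions. This excludes Gaussian processes, which are a usual choice in nonparametric quantile regression \citep[see][]{NS}. A Gaussian prior gives mass arbitrarily close to one to a compact set, so the restriction might seem harmless.

In this paper, we ask for which Gaussian priors their conclusion remains true. The answer is governed by one number $\Lambda^*$, the limiting Lebesgue constant of the covariance kernel. If $\Lambda^*<\infty$, the conclusion holds at every continuous function, for a class of log-concave likelihoods that includes the asymmetric Laplace, normal and logistic ones (Theorem \ref{pos}). If $\Lambda^*=\infty$, it can fail at all continuous functions simultaneously (Theorem \ref{neg}). In the latter case it does not help that the truth is smooth, or that it was drawn from the prior. For Mat\'ern priors, what does help is a mild regularity of the design (Theorem \ref{dbl}).

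Earlier results on misspecified regression with non-compact parameter sets, such as those of \citet{KV}, \citet{RSM} and \citet{SR18}, concern averaged distances and use entropy or summability conditions. The consistency theorems of \citet{GR} and \citet{CS} for Gaussian priors also concern averaged distances. Sup-norm rates were obtained by \citet{Cas}, \citet{YG} and \citet{YBP}. Their regression and white noise results use a normal likelihood, a H\"older truth and regular sampling. \citet{GvO} exhibit inconsistency caused by misspecification in linear model selection, through a different mechanism. For noiseless interpolation, the link between Lebesgue constants and convergence for all continuous functions is the Banach--Steinhaus theorem; see \citet{VB} and \citet{EVH}. That argument does not control noise, and it cannot produce failure at a function in the reproducing kernel Hilbert space. We know of no earlier necessary and sufficient condition for sup-norm consistency of a misspecified posterior under a Gaussian prior.

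Our approach uses no tests or sieves. An inequality of \citet{Har} reduces the problem to the posterior mean. The main step then shows that, after a uniformly small correction, the coefficients of the posterior mean have the signs they would have without noise. This is proved by duality and comparison with an auxiliary, correctly specified model, in which martingale convergence is available. What remains is essentially a deterministic maximum principle.

Section \ref{secgen} treats general designs and Section \ref{secdbl} treats doubling designs. Each ends with an application to quantile regression. The longer proofs are collected in Section \ref{secproofs}.

\section{The case of general designs}\label{secgen}
Let $\X$ be a compact metric space and let $\|\cdot\|$ be the sup-norm on $C(\X)$. The covariates $x_1,x_2,\ldots\in\X$ are non-random, and the responses $Y_i\sim p_{0x_i}$ are independent. The working model is $Y_i\sim f_{\theta(x_i)}$, where $\{f_t:t\in\R\}$ is a family of positive densities.

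Throughout, the prior $\Pi$ is the law of a centred Gaussian process $W$ with continuous paths whose support is all of $C(\X)$. Write $k$ for its covariance, $k_x=k(\cdot,x)$, and $H$ for its reproducing kernel Hilbert space. Full support implies that the $k_x$ are linearly independent and span a dense subspace of $C(\X)$. We call variables $\xi_i$ \emph{uniformly sub-Gaussian} if $\sup_iE\exp(\xi_i^2/C^2)\le2$ for some $C$.

\begin{assumption}\label{lik}
For each $y$, the function $t\mapsto\log f_t(y)$ is concave. For some constant $B$, its right derivative satisfies $|\psi(t,y)-\psi(t',y)|\le B(1+|t-t'|)$.
\end{assumption}

\begin{assumption}\label{truth}
There is a function $\theta^*\in C(\X)$ with the following properties.
\begin{itemize}
\item[(a)] For every $\epsilon>0$, the divergence $E_x\log(f_{\theta^*(x)}/f_t)$, computed under $p_{0x}$, is bounded below by a positive number on $\{(x,t):|t-\theta^*(x)|\ge\epsilon\}$.
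\item[(b)] The scores $\psi(\theta^*(x_i),Y_i)$ are uniformly sub-Gaussian.
\end{itemize}
\end{assumption}

\begin{assumption}\label{design}
For every non-empty open $O\subset\X$, $\liminf_n n^{-1}\#\{i\le n:x_i\in O\}>0$.
\end{assumption}

Assumptions \ref{truth}(a) and \ref{design} correspond to Assumptions 3.3 and 3.5 of \citet{SR14}. Assumption \ref{truth}(b) is automatic for bounded scores. The posterior is
\[
\Pi_n(d\theta)=Z_n^{-1}e^{L_n(\theta)}\Pi(d\theta),\qquad
L_n(\theta)=\sum_{i\le n}\log\frac{f_{\theta(x_i)}(Y_i)}{f_{\theta^*(x_i)}(Y_i)} .
\]
We say it is \emph{consistent} if $\Pi_n(\|\theta-\theta^*\|>\epsilon)\to0$ a.s.\ for every $\epsilon>0$. Let $\bar\theta_n$ be the posterior mean and put $h_n=\bar\theta_n-\theta^*$.

The next two propositions hold for every Gaussian prior and are proved in Section \ref{secproofs}. The first shows that consistency can fail only through excursions of the posterior mean on sets carrying few observations.

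\begin{proposition}\label{spread}
Under Assumptions \ref{lik} to \ref{design}, almost surely,
\[
\sigma_n:=\int\|\theta-\bar\theta_n\|\,d\Pi_n\to0,\qquad
\frac1n\sum_{i\le n}\min\{1,|h_n(x_i)|\}\to0,\qquad \|\bar\theta_n\|_H^2=O(n).
\]
\end{proposition}

The second removes the noise. It approximates the posterior mean by a function whose coefficients all push back towards the truth.

\begin{proposition}\label{sign}
Let Assumptions \ref{lik} to \ref{design} hold and let $\eta\in(0,1)$. Almost surely, for all large $n$, there is $v_n=\sum_{i\le n}\nu_ik_{x_i}$ such that $\|v_n-\bar\theta_n\|\le\eta$, $\|v_n\|_H^2=O(n)$, and
\[
\nu_ih_n(x_i)\le0\ \text{ if }|h_n(x_i)|\ge2\eta,\qquad |\nu_i|\le6B+1\ \text{ otherwise.}
\]
\end{proposition}

For a finite $S\subset\X$, let $P_Sg=\sum_{z\in S}g(z)l_z^S$ be the unique element of the span of $\{k_z:z\in S\}$ that agrees with $g$ on $S$. It is the interpolant of least $H$-norm, and $P_S$ is an orthogonal projection on $H$. Define
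\[
\Lambda_S=\sup_{x\in\X}\sum_{z\in S}|l^S_z(x)|,\qquad
\Lambda^*=\lim_{r\downarrow0}\ \sup\{\Lambda_S: S\text{ is finite and $r$-dense in }\X\}.
\]
Thus $\Lambda_S$ is the norm of $P_S$ on $C(\X)$, and $\Lambda^*$ depends only on the prior. The following maximum principle adapts the fact that weighted least squares solutions are averages of interpolating solutions \citep{BT}.

\begin{proposition}\label{maxp}
Let $T$ be finite and suppose $\Lambda_S\le\Lambda$ for all finite $S\supset T$. Let $v=\sum_{z\in F}\nu_zk_z$ with $F$ finite. If $|v|\le\epsilon$ on $T$, and $\nu_zv(z)\le0$ whenever $|v(z)|>\epsilon$, then $\|v\|\le\Lambda\epsilon$.
\end{proposition}
\begin{proof}
We may assume $T\subset F$. Let $A=\{z\in F:|v(z)|>\epsilon\}$ and $S=F\setminus A\supset T$. For $t\in[0,1]^A$, consider the following equations for $w=\sum_{z\in F}c_zk_z$:
\[
w=v\ \text{ on }S,\qquad (1-t_z)c_z+t_zw(z)=0\ \text{ for }z\in A.
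\]
A solution of the homogeneous system has $\|w\|_H^2=\sum c_zw(z)\le0$. So the determinant never vanishes and there is a unique solution $w_t$. By the sign condition, $v=w_t$ for some $t$.

By Cramer's rule, $w_t(x)$ is a ratio of affine functions of each $t_z$, hence monotone in each $t_z$. So $|w_t(x)|$ is largest at a vertex of the cube. At a vertex, $w_t$ is the interpolant of the values $v$ on $S$ and $0$ on $\{z:t_z=1\}$, and therefore $\|w_t\|\le\Lambda\epsilon$.
\end{proof}

\begin{theorem}\label{pos}
If $\Lambda^*<\infty$ and Assumptions \ref{lik} to \ref{design} hold, then $\int\|\theta-\theta^*\|\,d\Pi_n\to0$ a.s. In particular, the posterior is consistent.
\end{theorem}
\begin{proof}
Choose $r>0$ and $\Lambda$ such that $\Lambda_S\le\Lambda$ for all finite $r$-dense $S$. Fix $\eta\in(0,1)$ and let $T_n=\{x_i:i\le n,\ |h_n(x_i)|\le\eta\}$. By Proposition \ref{spread} and Assumption \ref{design}, $T_n$ eventually meets any given non-empty open set. In particular, it is eventually $r$-dense.

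Approximate $\theta^*$ within $\eta/2$ by a finite combination of the $k_z$, and move each $z$ to a nearest point of $T_n$. For large $n$ this gives $g_n$ in the span of $\{k_z:z\in T_n\}$ with $\|g_n-\theta^*\|\le\eta$.

Take $v_n$ from Proposition \ref{sign} and put $v=v_n-g_n$. Then $\|v-h_n\|\le2\eta$, so $|v|\le3\eta$ on $T_n$. If $|v(z)|>4\eta$ at a design point $z$, then $|h_n(z)|>2\eta$ and $h_n(z)$ has the sign of $v(z)$. Since $z\notin T_n$, the coefficient of $k_z$ in $v$ is $\sum_{i\le n:x_i=z}\nu_i$, whose product with $v(z)$ is at most zero. Proposition \ref{maxp} gives $\|h_n\|\le(4\Lambda+2)\eta$. Let $\eta\downarrow0$ along a sequence and use $\sigma_n\to0$.
\end{proof}

For the converse we use the asymmetric Laplace density (ALD) with $\tau\in(0,1)$,
\[
f_t(y)=\tau(1-\tau)\exp\{-(y-t)(\tau-I_{y\le t})\},\qquad \psi(t,y)=\tau-I_{y\le t}.
\]
It satisfies Assumptions \ref{lik} and \ref{truth}(b). If $F_x$ is the true conditional distribution function, then
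\begin{equation}\label{ald}
E_x\log(f_{\theta^*(x)}/f_t)=\int_{\theta^*(x)}^t\{F_x(y)-\tau\}\,dy .
\end{equation}
Hence Assumption \ref{truth}(a) holds when $Y_i=\theta^*(x_i)+U_i$ and the $U_i$ are i.i.d.\ with unique $\tau$th quantile $0$.

\begin{theorem}\label{neg}
Suppose $\Lambda^*=\infty$ and let $\tau\in(0,1)$. There are a design satisfying Assumption \ref{design} and a bounded continuous density $p$, with $\tau$th quantile $0$ and positive away from $0$, for which the following holds. Let $U_i$ be i.i.d.\ from $p$. With probability one, simultaneously for all $\theta^*\in C(\X)$, the ALD posterior based on $Y_i=\theta^*(x_i)+U_i$ satisfies
\[
\liminf_{n\to\infty}\Pi_n(\|\theta\|\le R)=0\quad\text{for every }R<\infty .
\]
\end{theorem}

The proof is in Section \ref{secproofs}. The two theorems together give the dichotomy.

\begin{corollary}\label{dich}
Fix $\tau\in(0,1)$. The following are equivalent.
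\begin{itemize}
\item[(i)] $\Lambda^*<\infty$.
\item[(ii)] The posterior is consistent whenever Assumptions \ref{lik} to \ref{design} hold.
\item[(iii)] For each design satisfying Assumption \ref{design} and each law of i.i.d.\ errors with unique $\tau$th quantile $0$, the ALD posterior is consistent for at least one $\theta^*\in C(\X)$.
\end{itemize}
\end{corollary}

Theorem \ref{neg} needs both misspecification and non-compactness. If the errors really were asymmetric Laplace, $\theta^*(x)$ would be the limit of sample quantiles along a subsequence $x_{i_j}\to x$, and the martingale argument of \citet{Doob} would give consistency for $\Pi$-almost every $\theta^*$. If instead the prior is conditioned on a compact set of positive mass, then Theorem 3.1 of \citet{SR14} applies to the same data, and gives consistency at every $\theta^*$ in the support of the conditioned prior.

The density $p$ is very flat just above its quantile. This is known to slow the convergence of sample quantiles \citep{Kni}. The proof also shows that for \emph{any} error law with a unique quantile, $\Lambda^*=\infty$ causes failure for some design on a dense $G_\delta$ set of functions $\theta^*$. So the criterion is not an artefact of flatness. We do not determine when failure at every $\theta^*$ is possible with $p(0)>0$.

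\subsection{Example: Bayesian quantile regression with smooth and rough priors.}
Let $\X=[0,1]^d$. Suppose that $F_x(y)$ is jointly continuous and that $\theta^*(x)$ is the only solution of $F_x(y)=\tau$. Then $\theta^*$ is continuous, and Assumption \ref{truth}(a) follows from \eqref{ald} and compactness of $\X$. No moments of the response are needed. Both sides of the dichotomy contain familiar priors.

\begin{proposition}\label{ex1}
(a) If $E\{W(x)-W(y)\}^2=o(|x-y|)$ uniformly as $|x-y|\to0$, then $\Lambda^*=\infty$.

(b) Let $d=1$ and $W=V+c\,\mathbb B$, where $c>0$, $\mathbb B$ is Brownian motion started at a standard normal point, and $V$ is an independent centred Gaussian process with $C^2$ paths. Then $\Lambda^*<\infty$.
\end{proposition}

Thus quantile regression on $[0,1]$ with a squared exponential prior can be inconsistent at every quantile function. Adding an arbitrarily small Brownian component to that prior makes it consistent for every truth of the kind above and every design satisfying Assumption \ref{design}.

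\section{The case of doubling designs}\label{secdbl}
We now show that priors of finite smoothness are safe on reasonably regular designs. Let $\X=[0,1]^d$ and $s>d/2$. Let $\{\phi_j:j\in\mathbb N_0^d\}$ be the orthonormal basis of $L^2(\X)$ with $\phi_j(x)$ proportional to $\prod_l\cos(\pi j_lx^{(l)})$. By the \emph{Mat\'ern prior of order $s$} we mean the prior with covariance
\[
k(x,y)=\sum_j(1+\pi^2|j|^2)^{-s}\phi_j(x)\phi_j(y).
\]
This is the Mat\'ern field of smoothness $s-d/2$ with Neumann boundary conditions, as in \citet{LRL}. It has continuous paths and full support.

\begin{proposition}\label{ex2}
For the Mat\'ern prior, $\Lambda^*<\infty$ if and only if $s\le1$. This forces $d=1$.
\end{proposition}

For the related exponential and Brownian bridge kernels, the bound $\Lambda_S\le1$ appears in \citet{SZH}. By Theorem \ref{neg}, Assumption \ref{design} must be strengthened when $s>1$. Let $N_n(x,r)=\#\{i\le n:|x_i-x|\le r\}$.

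\begin{assumption}\label{doubling}
There is a constant $D$ such that, for all large $n$,
\[
N_n(x,2r)\le D\{N_n(x,r)+\log n\}\quad\text{for all }x\in\X,\ r>0 .
\]
\end{assumption}

Iterating this inequality shows that it implies Assumption \ref{design}.

\begin{theorem}\label{dbl}
Let $\Pi$ be the Mat\'ern prior of any order $s>d/2$. Under Assumptions \ref{lik}, \ref{truth} and \ref{doubling}, $\int\|\theta-\theta^*\|\,d\Pi_n\to0$ a.s.
\end{theorem}

The proof, given in Section \ref{secproofs}, again starts from Proposition \ref{sign}. A local energy inequality takes the place of Proposition \ref{maxp}.

\subsection{Example: Bayesian quantile regression with random covariates.}
Let the $x_i$ be i.i.d.\ from a law $P_X$ for which doubling the radius of a ball centred in $\X$ multiplies its mass by at most a constant. Densities bounded away from $0$ and $\infty$ qualify, and so do products of beta densities. The relative Vapnik--Chervonenkis inequalities \citep[Theorem 5.1]{BBL} and the Borel--Cantelli lemma give, a.s.\ for large $n$ and all balls $O$,
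\[
\tfrac12nP_X(O)-C\log n\le\#\{i\le n:x_i\in O\}\le2nP_X(O)+C\log n .
\]
So Assumption \ref{doubling} holds for almost every design. Consequently the ALD posterior with any Mat\'ern prior is sup-norm consistent as soon as $F_x(y)$ is jointly continuous and the conditional quantiles are unique. This requires no modulus of continuity for $\theta^*$, no lower bound on the conditional density and no rescaling of the prior with $n$.

\section{Details of proofs}\label{secproofs}
Put $\ell_i(t)=\log f_{\theta^*(x_i)+t}(Y_i)-\log f_{\theta^*(x_i)}(Y_i)$, and let $\psi_i$ be its right derivative. Concavity gives $\ell_i(\epsilon)\ge\epsilon\psi_i(\epsilon)$ and $\ell_i(-\epsilon)\ge-\epsilon\psi_i(-\epsilon)$. So by Assumption \ref{truth}(a), for each $\epsilon>0$ there is $\delta_\epsilon\in(0,1)$ with
\begin{equation}\label{drift}
E\psi_i(\epsilon)\le-2\delta_\epsilon,\qquad E\psi_i(-\epsilon)\ge2\delta_\epsilon\qquad\text{for all }i.
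\end{equation}

Two further facts hold for every data set. First, $e^{L_n}$ is a locally Lipschitz function of finitely many values of $\theta$, and it and its gradient grow at most exponentially. Gaussian integration by parts therefore gives
\begin{equation}\label{mean}
\bar\theta_n=\sum_{i\le n}\mu_ik_{x_i},\qquad \mu_i=\int\psi(\theta(x_i),Y_i)\,d\Pi_n .
\end{equation}

Second, \citet{Har} proved the following. If a random vector $X$ has a log-concave density with respect to the law of a centred Gaussian vector $G$, then $E\Phi(X-EX)\le E\Phi(G)$ for every convex $\Phi$. Apply this to the values of $\theta$ on finite sets that contain $x_1,\ldots,x_n$ and increase to a dense set. We obtain
\begin{equation}\label{harge}
\int\Phi(\theta-\bar\theta_n)\,d\Pi_n\le E\Phi(W)\qquad\text{for }\Phi=\|\cdot\|,\ \|\cdot\|^2,\ \osc_r,
\end{equation}
where $\osc_r$ is the modulus of continuity at distance $r$.

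The following lemma is the key to both propositions on the posterior mean.

\begin{lemma}\label{absorb}
Let Assumption \ref{design} hold. Let $[a_i,b_i]$ be independent random intervals with uniformly sub-Gaussian endpoints, such that $Ea_i\le-2\delta$ and $Eb_i\ge2\delta$ for some $\delta>0$. Almost surely there are numbers $c_n\to0$ with the following property. For every $n$ and every $e\in[-\delta,\delta]^n$, one can choose $m_i\in[a_i,b_i]$ so that $\zeta=\sum_{i\le n}(m_i+e_i)k_{x_i}$ satisfies $\|\zeta\|\le c_n$ and $\|\zeta\|_H^2\le nc_n$.
\end{lemma}
\begin{proof}
We have $\|\zeta\|_H^2=\sum(m_i+e_i)\zeta(x_i)\le\|\zeta\|\sum_{i\le n}(|a_i|+|b_i|+\delta)$, and the last sum is $O(n)$ a.s. So it suffices to bound $\|\zeta\|$.

\emph{Step 1: duality.} Let $\mathcal U$ be the convex hull of $\{\pm k_x:x\in\X\}$. For any coefficients $\alpha_i$,
\begin{equation}\label{dual}
\Big\|\sum\alpha_ik_{x_i}\Big\|=\sup_{u\in\mathcal U}\sum\alpha_iu(x_i).
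\end{equation}
Write $u_i=u(x_i)$. By the minimax theorem in $\R^n$,
\[
\min_m\|\zeta\|=\sup_{u\in\mathcal U}\sum_{i\le n}(a_iu_i^+-b_iu_i^-+e_iu_i)
\le\sup_{u\in\mathcal U}\sum_{i\le n}\{(a_i-Ea_i)u_i^+-(b_i-Eb_i)u_i^--\delta|u_i|\}.
\]
The right side does not involve $e$. Since $\mathcal U=-\mathcal U$, it is enough to show that
\[
\Gamma_N=\sup_{n\ge N}\sup_{u\in\mathcal U}\sum_{i\le n}\Big(\xi_iu_i^+-\frac\delta2|u_i|\Big)\to0\quad\text{a.s.}
\]
whenever the $\xi_i$ are independent, centred and uniformly sub-Gaussian. As $\Gamma_N$ is non-negative and non-increasing, we need only prove $E\Gamma_N\to0$.

\emph{Step 2: Gaussian comparison.} Let $G_i$ be i.i.d.\ standard normal and independent of $W$. For a large constant $C$, $E(\pm\xi_i-t)^+\le E(CG_i-t)^+$ for all $t\ge0$. So $\xi_i$ is dominated by $CG_i$ in the convex order. A maximum over finitely many pairs $(n,u)$ is convex in each $\xi_i$, so its expectation does not decrease when each $\xi_i$ is replaced by $CG_i$.

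The Sudakov--Fernique inequality states that, of two Gaussian processes with the same mean function, the one with larger increment variances has the larger expected supremum \citep[Theorem 2.2.3]{AT}. Since $u_i^+I_{i\le n}=(u_iI_{i\le n})^+$ and the positive part is a contraction, we may next replace $G_iu_i^+$ by $G_iu_i$. By separability and monotone convergence,
\[
E\Gamma_N\le C\,E\Gamma_N',\qquad
\Gamma'_N=\sup_{n\ge N}\sup_{u\in\mathcal U}\sum_{i\le n}(G_iu_i-\delta'|u_i|),\qquad\delta'=\frac{\delta}{2C}.
\]

\emph{Step 3: a correctly specified model.} For $\lambda>0$, let $Y_i'=\lambda W(x_i)+G_i$ and $\hat W_n=E[W\mid Y_1',\ldots,Y_n']$. Averaging the $Y'_i$ along a subsequence $x_{i_j}\to x$ recovers $\lambda W(x)$. So the $C(\X)$-valued martingale $\hat W_n$ converges a.s.\ to $W$. By Doob's maximal inequality, $E\sup_n\|\hat W_n\|^4\le(4/3)^4E\|W\|^4$.

Put $w_n^\lambda=E[\hat W_n\mid G]=E[\hat W_n-W\mid G]$, where $G=(G_i)_{i\ge1}$. Jensen's inequality and dominated convergence give $E\sup_{n\ge N}\|w^\lambda_n\|\to0$. Hence
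\[
\|w_n^\lambda\|\to0\ \text{ a.s.},\qquad E\sup_n\|w_n^\lambda\|^4\le(4/3)^4E\|W\|^4 .
\]
The normal equations read $\hat W_n=\lambda\sum_{i\le n}\{Y_i'-\lambda\hat W_n(x_i)\}k_{x_i}$. Conditioning on $G$ yields $w_n^\lambda=\lambda\sum_{i\le n}\{G_i-\lambda w_n^\lambda(x_i)\}k_{x_i}$. By \eqref{dual}, for all $u\in\mathcal U$,
\[
\sum_{i\le n}G_iu_i\le\lambda^{-1}\|w_n^\lambda\|+\lambda\|w_n^\lambda\|\sum_{i\le n}|u_i| .
\]
Taking $\lambda=1$ shows that $\Gamma'_N\to0$ a.s. For general $\lambda$ we get
\[
P(\Gamma_1'>\delta'\lambda^{-2})\le P\Big(\lambda\sup_n\|w_n^\lambda\|>\delta'\Big)\le C'\lambda^4 .
\]
So $P(\Gamma_1'>t)=O(t^{-2})$ and $\Gamma'_1$ is integrable. Dominated convergence gives $E\Gamma_N'\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{spread}]
On $\{\|\theta-\theta^*\|\le\epsilon\}$ with $\epsilon\le1$, we have $L_n\ge-\epsilon\sum_{i\le n}(|\psi_i(0)|+2B)$. The strong law and full support give $\log Z_n\ge-o(n)$.

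Let $K_n=\int L_n\,d\Pi_n-\log Z_n\ge0$ be the KL divergence of $\Pi_n$ from $\Pi$. We use the Donsker--Varadhan inequality
\begin{equation}\label{dv}
\int\Psi\,d\Pi_n\le K_n+\log\int e^\Psi d\Pi .
\end{equation}
With $\Psi(\theta)=\sum\mu_i\theta(x_i)$, this and the concavity of $L_n$ give
\begin{equation}\label{energy}
\tfrac12\|\bar\theta_n\|_H^2\le K_n\le L_n(\bar\theta_n)+o(n).
\end{equation}
Apply Lemma \ref{absorb} to the intervals $[\psi_i(1),\psi_i(-1)]$, with $e_i=\delta_1\sgn h_n(x_i)$. The function $\ell_i(t)-m_it$ attains its maximum in $[-1,1]$, where its slope is at most $3B$ in absolute value. So $\ell_i(t)\le m_it+3B$ for all $t$, and
\[
L_n(\bar\theta_n)\le\langle\zeta,\bar\theta_n\rangle_H-\delta_1\sum_{i\le n}|h_n(x_i)|+O(n).
\]
Together with \eqref{energy}, this shows that $\|\bar\theta_n\|_H^2$ and $\sum_{i\le n}|h_n(x_i)|$ are $O(n)$.

By \eqref{drift}, $E\psi_i(0)\le0\le E\psi_i(0-)$. So some non-random convex combination $\xi_i$ of $\psi_i(0)$ and $\psi_i(0-)$ has mean zero. Apply Lemma \ref{absorb} to $[\xi_i-\eta,\xi_i+\eta]$ with $e=0$. For each $\eta>0$ it gives
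\[
\Big|\sum_{i\le n}\xi_i\bar\theta_n(x_i)\Big|\le o(\sqrt n)\|\bar\theta_n\|_H+\eta\sum_{i\le n}|\bar\theta_n(x_i)| .
\]
The left side is therefore $o(n)$, and so is $\sum_{i\le n}\xi_i\theta^*(x_i)$ by the strong law. Let $V_i(t)=\xi_it-\ell_i(t)$, which is convex, non-negative and zero at $0$. With $t_i=\theta(x_i)-\theta^*(x_i)$, we obtain
\begin{equation}\label{small}
K_n+\int\sum_{i\le n}V_i(t_i)\,d\Pi_n=\sum_{i\le n}\xi_ih_n(x_i)-\log Z_n\le o(n).
\end{equation}

Fix $\epsilon\in(0,1)$. The variables $V_i(\pm\epsilon)$ lie in $[0,2B]$, and their means are bounded away from zero by Assumption \ref{truth}(a). So there is $c>0$ with $E\exp\{cI_{|t|\ge\epsilon}-V_i(t)\}\le1$ for all $i$ and $t$. For $\Psi_n=\sum_{i\le n}\{cI_{|t_i|\ge\epsilon}-V_i(t_i)\}$, the sequence $\int e^{\Psi_n}d\Pi$ is then a non-negative supermartingale, hence a.s.\ bounded. By \eqref{dv} and \eqref{small}, $\int\sum_{i\le n}I_{|t_i|\ge\epsilon}\,d\Pi_n=o(n)$. Since $\epsilon$ is arbitrary,
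\[
\int d_n(\theta)\,d\Pi_n\to0,\qquad\text{where } d_n(\theta)=\frac1n\sum_{i\le n}\min\{1,|t_i|\}.
\]

Finally, cover $\X$ by finitely many non-empty open sets of diameter at most $r$. For some $\kappa>0$, each eventually contains at least $\kappa n$ of the first $n$ covariates. Hence
\[
\min\{1,\|\theta-\theta'\|\}\le\osc_r(\theta-\theta')+\{d_n(\theta)+d_n(\theta')\}/\kappa .
\]
Let $\theta,\theta'$ be independent draws from $\Pi_n$. By \eqref{harge}, the mean of the right side has upper limit at most $2E\osc_r(W)$, which tends to $0$ with $r$. Also by \eqref{harge}, $\|\theta-\theta'\|$ has bounded second moment. So its mean tends to $0$, and $\sigma_n\to0$ by Jensen's inequality. It follows that $d_n(\bar\theta_n)\le\int d_n\,d\Pi_n+\sigma_n\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{sign}]
Suppose $h_n(x_i)\ge2\eta$. If $t_i\ge\eta$, then $\psi_i(t_i)\le\psi_i(\eta)$. If $t_i<\eta$, then $\|\theta-\bar\theta_n\|$ exceeds both $\eta$ and $\eta-t_i$. By Assumption \ref{lik} and \eqref{mean},
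\begin{equation}\label{push}
\mu_i\le\psi_i(\eta)+B(1+\eta^{-1})\sigma_n\qquad\text{if }h_n(x_i)\ge2\eta .
\end{equation}
Similarly, $\mu_i\ge\psi_i(-\eta)-B(1+\eta^{-1})\sigma_n$ if $h_n(x_i)\le-2\eta$.

Apply Lemma \ref{absorb} to $[\psi_i(\eta),\psi_i(-\eta)]$ with $e_i=\delta_\eta\sgn h_n(x_i)$. Set $v_n=\bar\theta_n-\zeta$, so that $\nu_i=\mu_i-m_i-e_i$. The two norm bounds follow from the lemma and Proposition \ref{spread}. The sign condition holds as soon as $B(1+\eta^{-1})\sigma_n\le\delta_\eta$. If $|h_n(x_i)|<2\eta$ and $\sigma_n\le1$, then $|\mu_i-\psi_i(0)|\le4B$ and $|m_i-\psi_i(0)|\le2B$, so $|\nu_i|\le6B+1$.
\end{proof}

The next two lemmas prepare the proof of Theorem \ref{neg}.

\begin{lemma}\label{nested}
Suppose $\Lambda^*=\infty$. There are non-empty finite sets $S_0\subset S_1\subset\cdots$ with dense union, points $y_j$, and sets $A_j\subset S_j\setminus S_{j-1}$ with the following property. For each $j\ge1$, the numbers $l_z^{S_j}(y_j)$, $z\in A_j$, have a common sign and their absolute values sum to at least $4^j$.
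\end{lemma}
\begin{proof}
The constant $\Lambda_S$ depends continuously on a tuple of distinct points. We construct finite families $\mathcal B_m$ of disjoint closed balls of diameter at most $1/m$ with two properties. Each ball of $\mathcal B_{m-1}$ contains a designated successor in $\mathcal B_m$. Any set $S$ made of one point from each ball of $\mathcal B_m$ is $2/m$-dense and has $\Lambda_S>m$.

To obtain $\mathcal B_m$, take $r<1/m$ smaller than all radii in $\mathcal B_{m-1}$, choose a finite $r$-dense $S$ with $\Lambda_S>m$, and use sufficiently small balls around its points. Each chain of successors shrinks to a point. Let $S_m'$ consist of the limits of the chains that start in $\mathcal B_m$. These sets increase, have dense union, and satisfy $\Lambda_{S'_m}>m$.

If $T\subset S$, then $\sum_{z\in S}l_z^S(y)k(z,t)=k(y,t)$ for $t\in T$. The covariance matrix on $T$ is invertible, so
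\[
\sum_{z\in T}|l^S_z(y)|\le C_T\Big(1+\sum_{z\in S\setminus T}|l^S_z(y)|\Big).
\]
Put $S_0=S_1'$. Given $T=S_{j-1}$, we can therefore take for $S_j$ a later $S'_m$ with $\sum_{z\in S_j\setminus T}|l_z^{S_j}(y_j)|\ge2\cdot4^j$ at some $y_j$. The terms of one sign carry at least half of this sum.
\end{proof}

\begin{lemma}\label{pin}
Given a finite $S\subset\X$ and $R,\rho>0$, there is $\Delta=\Delta(S,R,\rho)$ with the following property. Suppose the log-likelihood is $\sum_{z\in S}\lambda_z(\theta(z))$. Suppose each $\lambda_z$ is concave, with slope at least $\Delta$ to the left of an interval $J_z\subset[-R,R]$ and at most $-\Delta$ to its right. Then the posterior mean of $\theta(z)$ is within $\rho$ of $J_z$ for every $z\in S$.
\end{lemma}
\begin{proof}
Let $\tilde\Pi$ be the product probability on $\R^S$ with density proportional to $\prod e^{\lambda_z}$. Under $\tilde\Pi$, the distance from $\theta(z)$ to $J_z$ exceeds $y$ with probability at most $e^{-\Delta y}$. For large $\Delta$, the cube $[-R-1,R+1]^S$ thus has $\tilde\Pi$-mass at least $1/2$. The prior density on $\R^S$ is bounded, and is bounded away from zero on this cube. So the posterior on $\R^S$ is at most $C(S,R)\tilde\Pi$. The posterior mean of the distance is then at most $C(S,R)/\Delta$, and Jensen's inequality finishes the proof.
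\end{proof}

\begin{proof}[Proof of Theorem \ref{neg}]
Take $S_j,A_j,y_j$ from Lemma \ref{nested} and let $\rho_j=1/\Lambda_{S_j}\le1$. The right derivative at $\theta^*(z)+t$ of the log-likelihood contributed by the site $z$ is
\[
D_{z,n}(t)=\sum_{i\le n:\,x_i=z}(\tau-I_{U_i\le t}).
\]
It does not depend on $\theta^*$. Write $D^{(N)}(t)$ for such a sum over $N$ errors.

\emph{The errors.} Let $p(y)=\tau|y|e^{y}$ for $y\le0$, and prescribe $P(U_1\le1)=(1+\tau)/2$. This information alone determines the probability of the event
\begin{equation}\label{loose}
D^{(N_j)}(-\rho_j)\ge\sqrt{N_j},\qquad D^{(N_j)}(1)\le-\sqrt{N_j}.
\end{equation}
Choose integers $N_j\uparrow\infty$ such that \eqref{loose} fails with probability at most $2^{-j}/|S_j|$ and $\sqrt{N_j}\ge\Delta(S_j,j+1,\rho_j)$. Now extend $p$ to a bounded continuous density, positive on $(0,\infty)$, with the prescribed mass on $(0,1]$ and with $p\le1/N_j$ on $(0,2^{-j}]$ for every $j\ge1$. Then $0\le P(U_1\le2^{-j})-\tau\le1/N_j$. By the central limit theorem there is $c>0$ such that, for large $j$,
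\begin{equation}\label{clt}
P\big(D^{(N_j)}(2^{-j})\ge\sqrt{N_j}\big)\ge2c .
\end{equation}
Since the quantile is unique, the strong law provides $M_j$ such that, with probability at least $1-2^{-j}/|S_j|$,
\begin{equation}\label{tight}
D^{(N)}(-\rho_j)\ge\sqrt{N_j},\qquad D^{(N)}(\rho_j)\le-\sqrt{N_j}\qquad\text{for all }N\ge M_j .
\end{equation}

\emph{The design.} Enumerate $\bigcup S_j$ as $z_1,z_2,\ldots$ with $z_1\in S_0$. Once $z_l$ has been declared active, it receives every later index $i\equiv2^l\pmod{2^{l+1}}$. Indices not otherwise assigned go to $z_1$. For $j=1,2,\ldots$, proceed as follows.
\begin{enumerate}
\item Activate the points of $S_j\setminus A_j$, and wait until each has at least $M_j$ observations.
\item Use the next odd indices to observe each point of $A_j$ exactly $N_j$ times. Call the resulting time $n_j$.
\item Activate the points of $A_j$, and wait until a time $n_j'$ at which each has at least $M_j$ observations.
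\end{enumerate}
Every $z_l$ has lower frequency at least $2^{-l-1}$, so Assumption \ref{design} holds.

\emph{An event of probability one.} For $z\in A_j$, let $E_z=\{D_{z,n_j}(2^{-j})\ge\sqrt{N_j}\}$. Put
\[
X_j=\sum_{z\in A_j}|l_z^{S_j}(y_j)|\,I_{E_z}.
\]
Dividing $X_j$ by the sum of its weights gives a variable in $[0,1]$ whose mean is at least $2c$ by \eqref{clt}. So $P(X_j\ge c4^j)\ge c$ for large $j$. The $X_j$ are independent, because the $A_j$ are disjoint. By the two Borel--Cantelli lemmas, the following hold almost surely:
\begin{itemize}
\item $X_j\ge c4^j$ for infinitely many $j$;
\item for all large $j$, the errors at every site of $S_j$ satisfy \eqref{loose} and \eqref{tight}.
\end{itemize}
This event is defined by the errors alone. We work on it from now on.

\emph{Divergence.} Let $\theta^*\in C(\X)$ be arbitrary and let $j\ge\|\theta^*\|$ be large. Up to time $n_j'$, all covariates lie in $S_j$. Lemma \ref{pin} gives
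\[
|h_{n_j'}|\le2\rho_j\ \text{on }S_j,\qquad |h_{n_j}|\le2\rho_j\ \text{on }S_j\setminus A_j,\qquad
h_{n_j}(z)\ge2^{-j}I_{E_z}-2\rho_j\ \text{for }z\in A_j .
\]
By \eqref{mean}, both posterior means are fixed by $P_{S_j}$. The truth cancels in their difference, so
\[
|\bar\theta_{n_j}(y_j)-\bar\theta_{n_j'}(y_j)|
=\Big|\sum_{z\in S_j}l_z^{S_j}(y_j)\{h_{n_j}(z)-h_{n'_j}(z)\}\Big|\ge2^{-j}X_j-4 .
\]
Hence $\limsup_n\|\bar\theta_n\|=\infty$. When $\|\bar\theta_n\|>R$, \eqref{harge} and Markov's inequality give $\Pi_n(\|\theta\|\le R)\le E\|W\|/(\|\bar\theta_n\|-R)$. This proves the theorem.
\end{proof}

The bound at time $n_j'$ used only \eqref{tight}, which can be arranged for any error law with unique $\tau$th quantile $0$. It gives $\|\bar\theta_{n_j'}-P_{S_j}\theta^*\|\le2$. By the Banach--Steinhaus theorem, $\sup_j\|P_{S_j}\theta^*\|=\infty$ on a dense $G_\delta$ set. This justifies the remark after Corollary \ref{dich}.

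We turn to the examples. The following lemma is a test for $\Lambda^*=\infty$.

\begin{lemma}\label{test}
If $\Lambda^*<\infty$, there are a finite set $T$ and a constant $\Lambda$ with the following property. Let $\mu,\omega$ be finite signed measures such that $u=\int k_y\,\mu(dy)$ vanishes on $T$ and $\omega$ is carried by $\{|u|\le\epsilon\}$. Then
\[
\Big(\int u\,d\omega\Big)^2\le\Lambda\,\epsilon\,\|\mu\|_{TV}\operatorname{Var}\Big(\int W\,d\omega\Big).
\]
\end{lemma}
\begin{proof}
Choose $T$ and $\Lambda$ with $\Lambda_S\le\Lambda$ for all finite $S\supset T$. By approximation, we may assume that $\omega$ has finite support. Let $S$ be the union of $T$ and this support. Then $\|P_Su\|_H^2=\langle P_Su,u\rangle_H=\int P_Su\,d\mu\le\Lambda\epsilon\|\mu\|_{TV}$. Now apply the Cauchy--Schwarz inequality to $\int u\,d\omega=\langle P_Su,\int k_z\,\omega(dz)\rangle_H$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{ex1}]
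(a) Suppose $\Lambda^*<\infty$ and take $T$ from Lemma \ref{test}. Pick $a\notin T$, and let $u_0$ interpolate the values $0$ on $T$ and $1$ at $a$. Choose a segment $[a,b]$ on which $u_0\ge1/2$. Let $u_1$ interpolate the values $0$ on $T\cup\{a\}$ and $u_0(b)$ at $b$.

Divide the segment into $m$ equal parts. The ratio $u_1/u_0$ changes by at least $1/m$ between the endpoints $x,y$ of some part. The function $u=u_1-\{u_1(x)/u_0(x)\}u_0$ vanishes on $T\cup\{x\}$, has coefficients bounded uniformly in $m$, and satisfies $\epsilon:=|u(y)|\ge1/(2m)$. Let $\omega$ be the difference of the unit masses at $y$ and $x$. The lemma gives $\epsilon=o(1/m)$, a contradiction.

(b) Use the indices $0$ and $1$ for objects attached to $c\,\mathbb B$ and to $V$. We have $\|g\|_0^2=c^{-2}\{g(0)^2+\int g'^2\}$. Truncation at $\pm1$ does not increase this norm. By uniqueness of the interpolant of least norm, $P_S^0$ is a contraction of $C(\X)$.

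Let $\|g\|\le1$ and write $P_Sg=\sum\nu_zk_z=v_0+v_1$, where $v_l=\sum\nu_zk^l_z$. Then $v_0=P_S^0(g-v_1)$, and
\[
\|v_1\|_1^2=\sum\nu_zv_1(z)=\langle v_0,v_1\rangle_0\le\langle P_S^0g,v_1\rangle_0\le C\|v_1\|_{C^2}\le C'\|v_1\|_1 .
\]
Here we integrated by parts, and used that the Hilbert space of $V$ embeds continuously in $C^2$. So $\|v_1\|$ is bounded independently of $S$, and $\|P_Sg\|\le1+2\|v_1\|$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{ex2}]
For $s=1$, $\|g\|_H^2=\int(g^2+g'^2)$. For $s<1$, let $T_t\ge0$ be $e^{-t}$ times the Neumann heat kernel. Then $\|g\|_H^2$ is a constant multiple of
\[
\int_0^\infty\Big[(1-e^{-t})\int g^2+\frac12\iint\{g(x)-g(y)\}^2T_t(x,y)\,dx\,dy\Big]t^{-1-s}dt .
\]
In both cases truncation does not increase the norm, so $\Lambda_S=1$ as above.

Let $s>1$ and suppose $\Lambda^*<\infty$. Take a smooth $u$, compactly supported in $(0,1)^d\setminus T$, that equals $x^{(1)}-a^{(1)}$ on a small cube centred at a point $a$. Its cosine coefficients decay rapidly, so $u=\int k_y\,\mu(dy)$ for a finite signed measure $\mu$. Let $\omega$ be the difference of the uniform probabilities on the slices $x^{(1)}=a^{(1)}+\epsilon$ and $x^{(1)}=a^{(1)}$ of that cube. Then $\int u\,d\omega=\epsilon$. Parseval's identity in the other $d-1$ variables gives
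\[
\operatorname{Var}\Big(\int W\,d\omega\Big)\le C\sum_{m\ge1}m^{-2s}\min\{1,m^2\epsilon^2\}=o(\epsilon).
\]
This contradicts Lemma \ref{test}.
\end{proof}

It remains to prove Theorem \ref{dbl}. Let $Q$ be the Fourier multiplier on $\R^d$ with symbol $q(\xi)=(1+|\xi|^2)^s$, and let $\|g\|_s^2=\langle Qg,g\rangle$ be the squared norm of the Sobolev space $H^s(\R^d)$. Away from the origin, the convolution kernel of $Q$ is bounded by $C|x|^{-d-2s}$ \citep[Chapter VI, Section 4]{Stein}. Fix a smooth, radially non-increasing $\chi$ that equals $1$ for $|x|\le1/2$ and $0$ for $|x|\ge1$. Given $x_0$, put $\chi_r(x)=\chi((x-x_0)/r)$. The next lemma is an inequality of Caccioppoli type.

\begin{lemma}\label{cacc}
For each $\kappa\in(0,1)$ there is $C_\kappa$ such that, for all bounded $v\in H^s_{\rm loc}(\R^d)$ and all $r>0$,
\[
\|\chi_rv\|_s^2\le2\langle Qv,\chi_r^2v\rangle+\kappa\|\chi_{4r}v\|_s^2+C_\kappa\|v\|_\infty^2\,r^{d-2s}.
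\]
Moreover, $\|Q\chi_r\|_{L^1}\le Cr^{d-2s}$ for $r\le1$.
\end{lemma}
\begin{proof}
Let $w=\chi_{4r}v$ and $g=\chi_rv=\chi_rw$. Since $v-w$ vanishes within distance $2r$ of $x_0$, the kernel bound gives $|\langle Q(v-w),\chi_r^2v\rangle|\le C\|v\|_\infty^2r^{d-2s}$. Next, up to a normalizing constant, $\|g\|_s^2-\langle Qw,\chi_r^2v\rangle$ equals
\[
\iint\{q(\xi)-q(\xi')\}\,\hat\chi_r(\xi-\xi')\,\hat w(\xi')\,\overline{\hat g(\xi)}\,d\xi\,d\xi' .
\]
Put $A(\xi)=(1+r^{-2}+|\xi|^2)^{1/2}$, so that $A(\xi)\le A(\xi')(1+r|\xi-\xi'|)$. As $2s>1$, the mean value theorem gives
\[
|q(\xi)-q(\xi')|\le Cr^{-1}(1+r|\xi-\xi'|)^{s+1/2}\{A(\xi)A(\xi')\}^{s-1/2}.
\]
The integral $\int|\hat\chi_r(\xi)|(1+r|\xi|)^{s+1/2}d\xi$ is finite and does not depend on $r$. So the double integral is at most $C\int r^{-1}A^{2s-1}(|\hat w|^2+|\hat g|^2)$ in absolute value. By Young's inequality, $Cr^{-1}A^{2s-1}\le\frac\kappa2q+C_\kappa r^{-2s}$. Since $\int(w^2+g^2)\le C\|v\|_\infty^2r^d$, the first claim follows on rearranging.

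For the second claim, Fourier inversion gives $|Q\chi_r|\le Cr^{-2s}$ everywhere. The kernel bound gives $|Q\chi_r(x)|\le Cr^d|x-x_0|^{-d-2s}$ for $|x-x_0|\ge2r$. Integrate these two bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dbl}]
Let $\mathcal G$ be the group generated by reflections in the faces of the cube. Extend functions on $\X$ to $\mathcal G$-invariant functions on $\R^d$. Then $H$ embeds continuously in $H^s_{\rm loc}$. By Poisson summation, for compactly supported $g\in H^s$,
\begin{equation}\label{images}
\langle Qk_x,g\rangle=\sum_{\gamma\in\mathcal G}g(\gamma x),\qquad\langle Q1,g\rangle=\int g .
\end{equation}
For $x,x_0\in\X$ we have $|\gamma x-x_0|\ge|x-x_0|$. Only finitely many $\gamma$ bring a point of $\X$ within distance $1$ of $\X$.

Fix a rational $\epsilon\in(0,1)$ and write $\delta=\delta_\epsilon$. By \eqref{drift} and sub-Gaussianity, there is $\lambda>0$ with $Ee^{\lambda(\psi_i(\epsilon)+\delta)}\le1$ for all $i$. Balls select at most $(n+1)^{d+1}$ subsets of the first $n$ covariates. By the Borel--Cantelli lemma, a.s.\ for large $n$,
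\begin{equation}\label{balls}
\sum_{i\le n:\,x_i\in O}\{\psi_i(\epsilon)+\delta\}\le C\log n\qquad\text{for every ball }O\subset\R^d .
\end{equation}
The same holds with $-\psi_i(-\epsilon)$ in place of $\psi_i(\epsilon)$.

Since $\sigma_n\to0$, it suffices to show that $M:=\|h_n\|<4\epsilon$ eventually. Suppose instead that $M\ge4\epsilon$ for arbitrarily large $n$. We treat the case $h_n(x_0)=M$ for some $x_0$, the other sign being symmetric. Let $\eta\in(0,\epsilon/4)$ be a small rational. Below, $C$ and $c$ are positive constants that may depend on $\epsilon$ but not on $n$ or $\eta$.

\emph{Choice of scale.} Put $N(r)=N_n(x_0,r)+\log n$ and $D_1=D+1$. Then $N(2r)\le D_1N(r)$. So $N(r)\ge cnr^\beta$ for $r\le1$, where $\beta=\log_2D_1$. Let $R$ be the smallest integer power of $2$ with $\eta N(R)\ge MR^{d-2s}$. Comparison with $R/2$ gives
\begin{equation}\label{scale}
MR^{d-2s}\le\eta N(R)\le CMR^{d-2s}.
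\end{equation}
By Proposition \ref{spread}, $M=O(\sqrt n)$, so $R\to0$. Also $N(R)\ge c\max\{nR^\beta,R^{d-2s}\}$, so $N(R)$ grows at least like a positive power of $n$.

\emph{The excursion has width of order $R$.} Take $v_n$ from Proposition \ref{sign} and let $v=v_n-\theta^*(x_0)$. Then $\|v\|\le CM$. Choose $r_0\in(0,1/4)$, independent of $n$, such that $\osc_{r_0}(\theta^*)\le\eta$. At points of $\X$ within distance $r_0$ of $x_0$, we have $|v-h_n|\le2\eta$. At each design point there, Proposition \ref{sign} gives $\nu_iv(x_i)\le4\eta(6B+1)$.

Write $\mathcal E(r)=\|\chi_rv\|_s^2$ and take $\kappa=1/(2D_1^2)$. By \eqref{images} and Lemma \ref{cacc},
\[
\mathcal E(r)\le C\eta N(r)+CM^2r^{d-2s}+\kappa\,\mathcal E(4r)\qquad\text{for }r\le r_0 .
\]
Iterate this from $r=R$ up to the first $m$ with $4^mR>r_0$. For fixed $\eta$, we have $\mathcal E(4^mR)=O(\|v\|_H^2)=O(n)=O(N(4^mR))$. So the last term of the iteration is $O(2^{-m})N(R)$. This is at most $\eta N(R)$ for large $n$, because $m\to\infty$. Summing the geometric series and using \eqref{scale}, we get
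\[
\mathcal E(R)\le C\eta N(R)+CM^2R^{d-2s}\le CM^2R^{d-2s}.
\]
Thus the rescaled function $y\mapsto(\chi_Rv)(x_0+Ry)$ has $H^s$-norm at most $CM$. Since $s>d/2$, $H^s$ embeds in a H\"older space. So there is $c\le1/2$ such that $v\ge v(x_0)-M/4$ within distance $\rho=cR$ of $x_0$. On this part of $\X$,
\[
h_n\ge3M/4-4\eta\ge2\epsilon .
\]

\emph{The data rule out such an excursion.} Put $w_i=\sum_\gamma\chi_\rho(\gamma x_i)$. By \eqref{mean}, \eqref{images} and Lemma \ref{cacc},
\[
\sum_{i\le n}\mu_iw_i=\int\bar\theta_n\,Q\chi_\rho\ge-CM\rho^{d-2s}.
\]
If $w_i>0$, then $h_n(x_i)\ge2\epsilon$. So \eqref{push}, with $\epsilon$ in place of $\eta$, gives $\mu_i\le\psi_i(\epsilon)+\delta/2$ for large $n$. Each function $\chi_\rho\circ\gamma$ is an average of indicators of balls. Hence \eqref{balls} yields
\[
\sum_{i\le n}\mu_iw_i\le C\log n-\frac\delta2N_n(x_0,\rho/2).
\]
Combining the last two displays with the doubling property and \eqref{scale}, we find
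\[
N(R)\le CN(\rho/2)\le C\log n+CMR^{d-2s}\le C\log n+C\eta N(R).
\]
Choose $\eta$ with $C\eta\le1/2$. Then $N(R)=O(\log n)$, which contradicts its polynomial growth.
\end{proof}

\end{document}
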